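# When Is Equal Replication Optimal in Nonadaptive Random Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple random search draws points at random, simulates each equally often, and returns the one with the best sample mean. We compare it with all procedures that fix arbitrary replication counts in advance and select a point from the simulation outputs, without using the locations. The objective is smooth with a unique nondegenerate interior maximum, and the lower bounds assume normal noise of constant variance. In each dimension $d\ge2$, and for each moment of the regret, suitably tuned simple random search is asymptotically optimal, including the constant in its rate $c^{-2/(d+4)}$. We also determine, to first order as $\delta\to0$, the least budget that returns an $\varepsilon$-optimal point with probability $1-\delta$. When $\varepsilon$ then tends to zero, equal replication is again optimal for $d\ge2$, but for $d=1$ it costs between 14% and 17% more than the best allocation.

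*Key Words and Phrases:* Simulation, optimization, random search, budget allocation, lower bounds

## 1. INTRODUCTION

Consider the problem

$$\max_{\theta\in\Lambda}\alpha(\theta),\qquad \alpha(\theta)=EX(\theta),\quad\Lambda\subset\mathbb R^d,$$

when only $c$ simulation runs are available. Simple random search samples $m$ points, makes $n=\lfloor c/m\rfloor$ runs at each, and reports the largest sample mean and the point that produced it. Chia and Glynn [2013] showed that the reported value converges at rate $c^{-2/(d+4)}$ when $m$ is of order $n^{d/4}$, found its limit law, and proposed this rate as a benchmark.

Their analysis takes equal replication as given. One could instead examine a few points accurately and many others cheaply, and then select by a rule that accounts for the different accuracies. Symmetry does not show that this is useless, because the value of information is not concave in the number of runs [Frazier and Powell 2010]. We determine how much such changes can gain, judging a procedure by the *regret* of the point it returns.

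Our results concern nonadaptive procedures that ignore locations. Under the smoothness assumptions of Chia and Glynn, and for normal noise of constant variance, they are as follows.

(a) For $d\ge2$ and any $p>0$, no allocation and no selection rule improves the asymptotic $p$th moment of the regret of optimally tuned simple random search, even by a constant factor. Every asymptotically optimal procedure replicates almost equally. The bound holds for each individual objective; see Theorem 3.2.

(b) The least budget for an $\varepsilon$-optimal point with confidence $1-\delta$ is asymptotic to a multiple of $\log^2(1/\delta)$, and the multiple is the value of a linear program; see Theorem 4.1. As $\varepsilon\to0$, equal replication attains this value if and only if $d\ge2$; see Corollary 4.3.

The closest earlier lower bound known to us is that of Wang et al. [2022]. It concerns estimation of the maximum value, assumes equal replication, and gives the order of the worst-case budget over a class of distributions. Ramírez-Ruiz and Moreno-Bote [2021] study our allocation problem in Bayesian form, and give numerical evidence for equal allocation under a normal prior. Adaptive replication is a different problem, with faster rates [Carpentier and Valko 2015; Gong and Sellke 2023].

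Section 2 defines the class of procedures. Section 3 treats moments of the regret, Section 4 treats high confidence, and Section 5 lists what remains open.

## 2. PROBLEM FORMULATION AND BASIC THEORY

Let $\Lambda$ be compact, let $\alpha$ be continuous with maximum $\alpha^*$, and let $\theta_1,\theta_2,\ldots$ be iid with a density $g$ that is positive and continuous on $\Lambda$. Put

$$\Delta_i=\alpha^*-\alpha(\theta_i),\qquad \mu(t)=P(\Delta_1\le t).$$

*Assumption 1.* The function $\alpha$ is $C^3$ and has a unique maximizer $\theta^*$. This point is interior, and $\nabla^2\alpha(\theta^*)$ is negative definite.

Under Assumption 1, Theorem 3.1 of Chia and Glynn [2013] is equivalent to

$$\mu(t)\sim(at)^b\quad(t\downarrow0),\qquad b=\frac d2,\qquad a=2\pi\left(\frac{g(\theta^*)}{\Gamma(b+1)\,|\det\nabla^2\alpha(\theta^*)|^{1/2}}\right)^{1/b}. \tag{1}$$

A *blind procedure with budget $c$* fixes positive integers $m,n_1,\ldots,n_m$ with $\sum n_i\le c$ and makes $n_i$ runs at $\theta_i$. All runs are independent given the points. It selects an index $I$ as a possibly randomized function of the outputs, and its regret is $\hat\Delta=\Delta_I$. Both the counts and the rule may be designed with full knowledge of $\alpha^*$, $\mu$ and the noise law. Randomized counts cannot help, as one sees by conditioning on them.

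*Assumption 2.* $X(\theta)$ is normal with mean $\alpha(\theta)$ and constant variance $\sigma^2>0$.

Let $Y_i$ be $\alpha^*$ minus the sample mean at $\theta_i$. Under Assumption 2, $Y_i=\Delta_i+\sigma Z_i/\sqrt{n_i}$ with independent standard normal $Z_i$. The conditional law of $\Delta_i$ given all outputs depends only on $Y_i$, and it increases stochastically with $Y_i$ because the normal family has monotone likelihood ratio. For any loss function $\lambda\ge0$, therefore,

$$E\lambda(\hat\Delta)\ge E\min_iE[\lambda(\Delta_i)\mid Y_i]. \tag{2}$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_-=\max(-z,0)$. The Mills ratio bound $\phi(z)/\Phi(z)\le1+z_-$ gives

$$\log\Phi(z)-\log\Phi(z-s)\le s(1+s+z_-),\qquad s>0. \tag{3}$$

Blindness excludes methods that pool runs from nearby points. It is, however, no restriction on a method that must work regardless of geometry. Call a measurable $\alpha'$ a *rearrangement* of $\alpha$ if $\alpha'(\theta_1)$ has the law of $\alpha(\theta_1)$. Rearrangements need not be smooth, and under Assumption 2 simple random search performs identically on all of them.

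**PROPOSITION 2.1.** *Under Assumption 2, consider any procedure that chooses distinct points and counts totalling at most $c$ in advance, and returns one of these points, $\hat\theta$, using both locations and outputs. For bounded $\lambda$, the supremum of $E\lambda(\alpha^*-\alpha'(\hat\theta))$ over rearrangements $\alpha'$ is at least the infimum of $E\lambda(\hat\Delta)$ over blind procedures with budget $c$.*

PROOF. Let $\psi:\Lambda\to[0,1)$ be a Borel isomorphism carrying $g$ to the uniform law. Take a uniform random permutation $\tau$ of $\{0,\ldots,N-1\}$ and independent uniform variables $U_j$. With $j=\lfloor N\psi(\theta)\rfloor$ and braces denoting fractional part, set

$$\alpha'(\theta)=\alpha^*-\mu^{-1}\big((\tau(j)+\{N\psi(\theta)+U_j\})/N\big).$$

Every realization is a rearrangement. As $N\to\infty$, the values of $\alpha^*-\alpha'$ at finitely many distinct points converge in total variation to an iid sample from $\mu$. Given its design, the procedure is thus blind in the limit. □

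## 3. EXACT LOWER BOUNDS FOR THE REGRET

We first compute the regret of simple random search. Fix $p>0$, write $dx^p$ for $px^{p-1}dx$, and define

$$F(y)=\int_0^\infty\Phi(y-t)\,bt^{b-1}dt,\qquad \xi(y)=\left(\frac{\int_0^\infty t^{p+b-1}\phi(y-t)\,dt}{\int_0^\infty t^{b-1}\phi(y-t)\,dt}\right)^{1/p}.$$

After rescaling and a change of sign, $F$ is the exponent in the limit law of Chia and Glynn. As verified below, $\xi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Put

$$L=F\circ\xi^{-1},\qquad R(\rho)=\int_0^\infty e^{-\rho L(x)}dx^p,\qquad J(\rho)=\rho^{p/(b+2)}R(\rho),$$

and let $e_c=(\sigma^2/(a^bc))^{1/(b+2)}$. This is a constant multiple of $c^{-2/(d+4)}$.

The upper bound does not need normal noise.

*Assumption 3.* The law of $X(\theta)$ is weakly continuous in $\theta$, $\sigma^2=\operatorname{var}X(\theta^*)>0$, and $\sup_\theta E|X(\theta)|^q<\infty$ for some $q>\max(2,p+b)$.

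**THEOREM 3.1.** *Let Assumptions 1 and 3 hold. If $mn\sim c\to\infty$ and $m(a\sigma/\sqrt n)^b\to\rho\in(0,\infty)$, then simple random search satisfies $E\hat\Delta^p\sim J(\rho)e_c^p$.*

PROOF. Put $h=\sigma/\sqrt n$, so that $h\sim\rho^{1/(b+2)}e_c$. Let $T_i=\Delta_i/h$ and $\tilde Y_i=Y_i/h$. Constants $C$ below do not depend on $c$.

By (1), $mP(T_1\le t)\to\rho t^b$. This quantity is at most $Ct^b$ for all $t$, and at least $t^b/C$ for $t\le(\alpha^*-\min\alpha)/h$. The Marcinkiewicz–Zygmund inequality gives $E(|\tilde Y_1-T_1|^q\mid\theta_1)\le C$. Hence

$$mP(T_1>2t,\ \tilde Y_1\le t)\le CmE[T_1^{-q};T_1>2t]\le Ct^{b-q}. \tag{4}$$

Assumption 3 makes the variance continuous in $\theta$, and the set of $\theta_1$ with $T_1\le t$ shrinks to $\theta^*$. By Lyapunov's theorem, the conditional law of $\tilde Y_1-T_1$ tends to the standard normal law uniformly on this set. With (4), this gives $mP(\tilde Y_1\le y)\to\rho F(y)$.

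Given $T_1$ and $\tilde Y_1=y$, the first point is selected with probability between $P(\tilde Y_2>y)^{m-1}$ and $P(\tilde Y_2\ge y)^{m-1}$. Both bounds converge uniformly to $e^{-\rho F(y)}$. So $(T_I,\tilde Y_I)$ converges weakly to the law with density

$$\rho\,bt^{b-1}\phi(y-t)e^{-\rho F(y)}.$$

The $p$th moment of its first coordinate is $\int\xi^p\rho F'e^{-\rho F}dy=R(\rho)$.

Finally, let $t$ exceed a large constant. If $t\le(\alpha^*-\min\alpha)/h$, then $P(\tilde Y_1\le t)\ge P(T_1\le t/2)/2$, and (4) gives

$$P(T_I>2t)\le e^{-t^b/C}+Ct^{b-q}.$$

For larger $t$ the left side is zero. Thus $T_I^p$ is uniformly integrable, and $ET_I^p\to R(\rho)$. □

We can now state the lower bound.

**THEOREM 3.2.** *Let Assumptions 1 and 2 hold, with $d\ge2$ and $p>0$.*

*(i) $J$ has a unique minimizer $\rho_*$, which depends only on $d$ and $p$.*

*(ii) The infimum of $E\hat\Delta^p$ over all blind procedures with budget $c$ is asymptotic to $J(\rho_*)e_c^p$. Simple random search attains this when $n\sim n_*:=\sigma^2\rho_*^{-2/(b+2)}e_c^{-2}$.*

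*(iii) If blind procedures attain this asymptotic value, then for every $\eta>0$ they spend $(1-o(1))c$ runs on points with $|n_i/n_*-1|\le\eta$.*

The idea comes from the equivalence theorem for optimal designs [Kiefer and Wolfowitz 1960]. In the limit, the risk is convex in the measure recording how many points receive each replication count. It then suffices to show that an additional point is most valuable per run when it receives $n_*$ runs. Lemmas 3.3 and 3.4 prove this, and Lemma 3.5 justifies the limit for arbitrary counts.

For $s>0$, let

$$f_s(y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\phi(y-t)\,dt.$$

Then $f_1=\Phi$, $f_{s+1}'=f_s$ and $F=\Gamma(b+1)f_{b+1}$. Laplace's method gives

$$f_s(y)\sim y^{s-1}/\Gamma(s)\quad(y\to\infty),\qquad f_s(y)\sim\phi(y)|y|^{-s}\quad(y\to-\infty). \tag{5}$$

Let $T$ have density proportional to $t^{s-1}\phi(y-t)$ on $(0,\infty)$, with mean $M_s(y)=sf_{s+1}/f_s$ and variance $V_s(y)$. Integration by parts shows that, for polynomials $\psi$,

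$$E[(T^2-yT-s)\psi(T)]=E[T\psi'(T)]. \tag{6}$$

Differentiating in $y$, and using (6) with $\psi=1$, we obtain

$$\frac{f_s'}{f_s}=M_s-y,\qquad M_s'=V_s=s+yM_s-M_s^2,\qquad f_s''+yf_s'=(s-1)f_s. \tag{7}$$

Set $D=M_{b+p}-M_b$. It is positive, since weighting a density by $t^p$ increases its mean. By (7),

$$p(\log\xi)'=D,\qquad D'=p-D(M_{b+p}+M_b-y). \tag{8}$$

So $\xi$ is strictly increasing. By (5) its range is $(0,\infty)$, and

$$L(x)\sim x^b\quad(x\to\infty),\qquad L(x)=o(x^k)\ \text{ for every }k\quad(x\to0). \tag{9}$$

**LEMMA 3.3.** *Let $b\ge1$, $A(v)=L(e^v)$ and $K(v)=e^{-(b+2)v}A(v)$. Then $A$ is strictly convex, and there is a $v_0$ such that $K'\ge0$ on $(-\infty,v_0]$ and $K'<0$ on $(v_0,\infty)$.*

The proof compares solutions of Riccati equations, a standard method for ratios of parabolic cylinder functions such as $f_s$; see Segura [2021].

PROOF. Write $f,M,V$ for $f_b,M_b,V_b$. At $v=\log\xi(y)$, (8) gives

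$$A'(v)=p\,\Gamma(b+1)\frac fD,\qquad \frac{A'(v)}{A(v)}=\frac{pb}{MD}. \tag{10}$$

*Step 1: $V_s(y)\ge1/3$ for $s\ge1$ and $y\ge0$.* Let $S=T^2-yT-s$ and $u=ET^2=s+yM_s\ge s$. By (6), $E[S(T-M_s)]=M_s$ and $ES^2=u+s$. The Cauchy–Schwarz inequality gives $u-V_s=M_s^2\le V_s(u+s)$. Hence

$$V_s\ge\frac u{u+s+1}\ge\frac s{2s+1}\ge\frac13.$$

*Step 2: $f'>0$ and $f''\ge-f/3$.* For $y>0$ we have $y\phi(y)\le\phi(1)<1/4$, so $\Phi(y)\ge\frac12+y\phi(y)\ge3y\phi(y)$. As $\Phi''=-y\phi$, both claims hold on $\mathbb R$ when $b=1$. For $b>1$ they follow from

$$f(y)=\frac1{\Gamma(b-1)}\int_0^\infty\Phi(y-t)t^{b-2}dt.$$

*Step 3: $A$ is strictly convex.* Let $N=fM_{b+p}+2f'$, so that

$$N'=f'M_{b+p}+fV_{b+p}+2f''.$$

For $y\le0$, (7) gives $f''\ge0$, so $N'>0$. For $y>0$, we have $M_{b+p}>y$ because $f_{b+p}'>0$. Thus $f'M_{b+p}>yf'\ge-f''$, and Steps 1 and 2 give $N'>fV_{b+p}+f''\ge0$.

Put $Q=D/f$ and $U=fQ'$. By (7) and (8), $U=p-QN$, and so

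$$U'+(N/f)U=-QN'<0.$$

If $U(y_0)\ge0$, an integrating factor shows that $U>0$ on $(-\infty,y_0)$, so $Q$ increases there. This is impossible, since (5) gives $D\sim p/|y|$ and $Q\to\infty$ as $y\to-\infty$. Hence $Q'<0$ everywhere, and $A'$ is strictly increasing by (10).

*Step 4: $V$ is nondecreasing.* The function $f$ is a convolution of log-concave functions, so it is log-concave. Thus $V=1+(\log f)''\le1$. Differentiating the formula for $V$ in (7) twice gives

$$V''+(2M-y)V'=2V(1-V)\ge0.$$

If $V'(y_0)<0$, then $V'<0$ on $(-\infty,y_0]$, so $V\ge V(y_0)>0$ there. But $V\le M_bM_{b+1}\to0$ as $y\to-\infty$.

*Step 5: the sign of $K'$.* Put $\kappa=pb/(b+2)$. By (10), $K'<0$ exactly when $MD>\kappa$. At any point where $MD=\kappa$, equations (7) and (8) give

$$M\,(MD)'=(p-\kappa)M^2+2\kappa V-\kappa(\kappa+b).$$

The right side is strictly increasing in $y$. So a solution of $MD=\kappa$ with $(MD)'\ge0$ cannot be followed by one with $(MD)'\le0$. Since $MD\to0$ as $y\to-\infty$, once $MD$ exceeds $\kappa$ it stays above $\kappa$. It does exceed $\kappa$ somewhere, because $K>0$ and $K(\infty)=0$ by (9). □

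**LEMMA 3.4.** *Let $b\ge1$. Then $J$ has a unique minimizer $\rho_*$, and*

$$G(w)=w^{-b-2}\int_0^\infty L(wx)e^{-\rho_*L(x)}dx^p$$

*is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$.*

PROOF. We have $R(\rho)\ge x^p/e$ whenever $\rho L(x)\le1$. By (9), $L(x)\le C\min(x^b,x^{b+3})$. It follows that $J(\rho)\to\infty$ as $\rho\to0$ or $\rho\to\infty$, so a minimizer $\rho$ exists. Define $G$ using this minimizer. A change of variables gives

$$J(\rho w^{-b-2})=\rho^{p/(b+2)}\int_0^\infty\exp\big(-\rho w^{-b-2}L(wx)\big)dx^p. \tag{11}$$

Differentiating at $w=1$ yields $G'(1)=0$. Here and below, differentiation under the integral is justified by (9) and the bound $0\le A'(v)\le A(v+1)$, which follows from convexity.

Let $W(v)=p\exp((p+b+2)v-\rho A(v))$. Then $G(e^s)=\int K(v+s)W(v)dv$, and so $\int K'W=0$. With $\omega_s(v)=W(v-s)/W(v)$,

$$\frac d{ds}G(e^s)=\int K'(v)W(v)\big(\omega_s(v)-\omega_s(v_0)\big)dv.$$

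By strict convexity of $A$, $\omega_s$ is strictly increasing for $s>0$ and strictly decreasing for $s<0$. By Lemma 3.3, the derivative therefore has the sign of $-s$. (This is the mechanism by which log-concave kernels preserve unimodality [Ibragimov 1956].)

Finally, apply the tangent inequality $e^{-u}\ge e^{-u_0}(1+u_0-u)$ in (11), with $u_0=\rho L(x)$. For $w\ne1$ this gives

$$J(\rho w^{-b-2})\ge J(\rho)+\rho^{1+p/(b+2)}(G(1)-G(w))>J(\rho),$$

which proves uniqueness. □

For $h>0$ and a point with $n$ runs, put

$$w=h\sqrt n/\sigma,\qquad P_n(x)=P\big(E[\Delta^p\mid Y]\le(hx)^p\big).$$

**LEMMA 3.5.** *Let (1) and Assumption 2 hold, and fix $x>0$. Then $P_n(x)\le2\mu(2^{1/p}hx)$. If $h\to0$ and $n$ varies so that $w\to w_0\in[0,\infty]$, then*

$$\frac{P_n(x)}{(ah)^bw^2}\to w_0^{-b-2}L(w_0x),$$

*where the limit is read as zero for $w_0\in\{0,\infty\}$.*

PROOF. Let $\mathcal E$ be the event defining $P_n(x)$, and let $u=2^{1/p}x$. The conditional Markov inequality gives

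$$P(\mathcal E,\Delta>hu)\le P(\mathcal E,\Delta\le hu). \tag{12}$$

This proves the first claim, and with (1) it settles the case $w_0=\infty$.

Suppose $0<w_0<\infty$. Put $h_n=h/w$, $T=\Delta/h_n$ and $\tilde Y=T+Z$. The functions $(ah_n)^{-b}P(T\le t)$ converge to $t^b$ and are bounded by $Ct^b$. Hence, for each $y$,

$$(ah_n)^{-b}P(\tilde Y\le y)\to F(y),\qquad \xi_n(y):=E[T^p\mid\tilde Y=y]^{1/p}\to\xi(y).$$

Now $\mathcal E=\{\xi_n(\tilde Y)\le wx\}$. Each $\xi_n$ is nondecreasing, and $\xi$ is continuous and strictly increasing. So $(ah_n)^{-b}P(\mathcal E)\to L(w_0x)$, as claimed.

Suppose $w_0=0$. For small $h$, the event $\mathcal E$ is either empty or of the form $\{\sqrt nY/\sigma\le z\}$ with $z$ finite. In the latter case $P(\mathcal E\mid\Delta=ht)=\Phi(z-wt)$. Choose $k$ with $k^b>3$. Eventually $\mu(khu)-\mu(hu)\ge2\mu(hu)$, so (12) implies $\Phi(z-s)\le\Phi(z)/2$ with $s=kuw\to0$. By (3), $z\le-1/(2s)$ eventually. Using (12) again,

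$$P(\mathcal E)\le2\mu(hu)\Phi(z)\le2\mu(hu)e^{-1/(8s^2)}=o(h^bw^2).\qquad\square$$

PROOF OF THEOREM 3.2. Part (i) is in Lemma 3.4, and the upper bound in (ii) is Theorem 3.1.

For the lower bound, write $\rho=\rho_*$ and take $h=\rho^{1/(b+2)}e_c$. Then $w^2=n/n_*$ and $(ah)^bw^2=\rho n/c$. Fix $x_0<\infty$. Since $\sup_nP_n(x_0)\to0$, there are $\gamma_c\to1$ such that $1-P_n(x)\ge e^{-\gamma_cP_n(x)}$ for all $n$ and all $x\le x_0$. By (2), independence and the tangent inequality, every blind procedure satisfies

$$h^{-p}E\hat\Delta^p\ge\int_0^{x_0}\prod_i(1-P_{n_i}(x))\,dx^p\ge\int_0^{x_0}e^{-\rho L}(1+\rho L)\,dx^p-\gamma_c\rho\sum_i\frac{n_i}cG_c(n_i), \tag{13}$$

where

$$G_c(n)=\int_0^{x_0}\frac{P_n(x)}{(ah)^bw^2}e^{-\rho L(x)}dx^p.$$

The integrand is bounded by $P_n(x_0)/((ah)^bw^2)$. So Lemma 3.5 and bounded convergence give $\limsup G_c(n)\le G(w_0)$ along any sequence with $w\to w_0$, where we set $G(0)=G(\infty)=0$. Compactness of $[0,\infty]$ and Lemma 3.4 now yield

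$$\sup_nG_c(n)\le G(1)+o(1),\qquad \sup_{|n/n_*-1|>\eta}G_c(n)\le G(1)-\kappa_\eta+o(1),$$

with $0<\kappa_\eta\le G(1)$ independent of $x_0$.

Let $\pi_c$ be the fraction of the budget not spent on points with $|n_i/n_*-1|\le\eta$. The sum in (13) is at most $G(1)-\kappa_\eta\pi_c+o(1)$. As $x_0\to\infty$, the last integral in (13) tends to $R(\rho)+\rho G(1)$. Therefore, uniformly over blind procedures,

$$h^{-p}E\hat\Delta^p\ge R(\rho)+\rho\kappa_\eta\pi_c-o(1).$$

Since $h^pR(\rho)=J(\rho)e_c^p$, this proves (ii) and (iii). □

In the parametrization $m\sim rc^{d/(d+4)}$ of Chia and Glynn, the optimal choice is $r=(\rho_*/(a\sigma)^{d/2})^{4/(d+4)}$.

With normal noise, the proof uses Assumption 1 only through (1). Theorem 3.2 therefore holds for every bounded distribution of gaps $\Delta_i$ that satisfies (1) with a real exponent $b\ge1$. For the uniform distribution it gives $m$ of order $c^{1/3}$, the exponent that Ramírez-Ruiz and Moreno-Bote [2021] observed numerically among equal allocations.

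## 4. EXACT BUDGETS AT HIGH CONFIDENCE

Let $c(\varepsilon,\delta)$ be the least budget of a blind procedure with $P(\hat\Delta>\varepsilon)\le\delta$. Let $c_=(\varepsilon,\delta)$ be the least such budget $mn$ for simple random search. Smoothness is not needed for the first result.

*Assumption 4.* We have $\mu(0)=0$, and $\mu$ is continuous and strictly increasing on $[0,\varepsilon']$ for some $\varepsilon'>\varepsilon$.

Define the continuous nonincreasing function

$$H(s)=-\log\big(1-\mu(\varepsilon(1-s))\big),\qquad s\ge0,$$

which vanishes for $s\ge1$. Call a finite measure $\nu$ on $(0,\infty)$ *feasible* if

$$H_\nu(v):=\int H(v/w)\,\nu(dw)\ge1-v^2\qquad(0\le v\le1). \tag{14}$$

Its *cost* is $\int w^2\nu(dw)$. Let $B(H)$ be the infimum of the cost over finitely supported feasible measures, and $B_=(H)$ the infimum over those with a single atom.

To interpret (14), let $\ell=\log(1/\delta)$, and give $2\sigma^2\ell w^2/\varepsilon^2$ runs to each of $\ell\nu(dw)$ points. A point with $\Delta>\varepsilon$ appears good by $v\sqrt{2\ell}$ standard errors with probability about $e^{-\ell v^2}$. No other point appears better with probability about $e^{-\ell H_\nu(v)}$. The product of the two must not exceed $\delta$.

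**THEOREM 4.1.** *Under Assumptions 2 and 4, for fixed $\varepsilon$ and $\delta\to0$,*

$$c(\varepsilon,\delta)\sim\frac{2\sigma^2B(H)}{\varepsilon^2}\log^2\frac1\delta,\qquad c_=(\varepsilon,\delta)\sim\frac{2\sigma^2B_=(H)}{\varepsilon^2}\log^2\frac1\delta.$$

PROOF. *Upper bounds.* Take a feasible $\nu$ with masses $k_j$ at finitely many points $w_j$. For a large parameter $\ell$, sample $\lceil k_j\ell\rceil$ points of type $j$ and give each $\lceil2\sigma^2\ell w_j^2/\varepsilon^2\rceil$ runs. A point $i$ of type $j$ has score $S_i=w_j(1-Y_i/\varepsilon)$. If $\nu$ has one atom, maximizing the score is simple random search.

With several atoms, the scores involve $\alpha^*$, which can be estimated at negligible cost. Fix $\eta<1/10$ with $1/\eta$ an integer. A simple random search of some fixed size estimates $\alpha^*$ within $\eta\varepsilon/\max w_j$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ell\rceil$ independent copies misses this tolerance with probability at most $e^{-\ell}$. These $O(\ell)$ runs are also fixed in advance. Select the largest estimated score. Outside the exceptional event, $S_I\ge\max_iS_i-2\eta$.

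For fixed $v\ge0$, the normal tail bound gives

$$P(\Delta_i>\varepsilon,\ S_i>v)\le e^{-\ell v^2}.$$

By continuity of $\mu$, a point of type $j$ has $P(S_i\le v)\to e^{-H(v/w_j)}$. Hence

$$P\Big(\max_{i'\ne i}S_{i'}\le v\Big)=e^{-\ell H_\nu(v)+o(\ell)}\le e^{-\ell(1-v^2)+o(\ell)}.$$

Split the range of $S_i$ into $(-\infty,\eta],(\eta,2\eta],\ldots,(1-\eta,1]$ and $(1,\infty)$. Consider the event that $\Delta_i>\varepsilon$ and $S_i\ge\max_{i'}S_{i'}-2\eta$. The last interval contributes at most $e^{-\ell}$ to its probability. By independence, the interval ending at $v+\eta$ contributes at most

$$\exp\big(-\ell[v^2+1-(v+3\eta)^2]+o(\ell)\big)\le e^{-(1-9\eta)\ell+o(\ell)}.$$

Summing over the $O(\ell)$ points gives $P(\hat\Delta>\varepsilon)\le e^{-(1-10\eta)\ell}$ for large $\ell$. The budget is asymptotic to $2\sigma^2\ell^2/\varepsilon^2$ times the cost of $\nu$. Take $\ell=\log(1/\delta)/(1-10\eta)$, let $\eta\to0$, and minimize over $\nu$.

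*Lower bounds.* Now let $\ell=\log(1/\delta)$ and fix $v\in(0,1)$. For a point with $n$ runs, put

$$w=\frac{\varepsilon\sqrt n}{\sigma\sqrt{2\ell}},\qquad \mathcal E=\{P(\Delta>\varepsilon\mid Y)<e^{-\ell v^2}\}.$$

We claim that, uniformly in $n$ as $\ell\to\infty$,

$$-\log(1-P(\mathcal E))\le H(v/w)+o(1)\,w^2. \tag{15}$$

It suffices to consider sequences along which $w\to w_0\in[0,\infty]$ and $\mathcal E$ is nonempty. Since $P(\mathcal E,\Delta>\varepsilon)\le e^{-\ell v^2}P(\mathcal E)$, we have $\limsup P(\mathcal E)\le\mu(\varepsilon)<1$. This settles the case $w_0=\infty$.

For the other cases, write $\mathcal E=\{Y<y\}$ and $z=\sqrt n\,y/\sigma$. For $\eta>0$, the mass $\chi_\eta=\mu((1+\eta)\varepsilon)-\mu(\varepsilon)$ is positive, and

$$\chi_\eta\,\Phi\big(z-(1+\eta)w\sqrt{2\ell}\big)\le P(\mathcal E,\Delta>\varepsilon)\le e^{-\ell v^2}\Phi(z). \tag{16}$$

If $0<w_0<\infty$, bound $\Phi(z)$ by one and take logarithms. Letting $\eta\to0$ gives $\limsup y\le\varepsilon(1-v/w_0)$. Since $n\to\infty$, it follows that $\limsup P(\mathcal E)\le\mu(\varepsilon(1-v/w_0))$, which proves (15).

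If $w_0=0$, take $\eta=1$ and $s=2w\sqrt{2\ell}$. By (3) and (16), $s(1+s+z_-)\ge\ell v^2/2$ eventually. As $s(1+s)=o(\ell)$, we get $z\le-\ell v^2/(4s)$. Thus

$$P(\mathcal E)\le\Phi(z)\le\exp\big(-\ell v^4/(256w^2)\big)=o(w^2),$$

and (15) is proved.

Take a procedure with failure probability at most $\delta$, and let $\nu$ put mass $1/\ell$ at each of its values $w_i$. Its budget is exactly $2\sigma^2\ell^2/\varepsilon^2$ times the cost of $\nu$, and we may assume that this cost stays bounded. By (2),

$$e^{-\ell}\ge e^{-\ell v^2}\prod_i(1-P(\mathcal E_i)).$$

With (15), this gives $H_\nu(v)\ge1-v^2-o(1)$ for each fixed $v\in(0,1)$. Since $H_\nu$ is nonincreasing and nonnegative, for any $\eta\in(0,1)$ we eventually have $H_\nu(v)\ge1-\eta-v^2$ on all of $[0,1]$.

Divide the masses of $\nu$ by $1-\eta$ and their locations by $\sqrt{1-\eta}$. The result is feasible and has the same number of atoms, and its cost is larger by the factor $(1-\eta)^{-2}$. Letting $\eta\to0$ proves both lower bounds. □

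For comparison, Gong and Sellke [2023] found the sharp budget for *adaptive* selection from infinitely many Bernoulli arms. It is of order $\log(1/\delta)(\log\log(1/\delta))^2$.

It remains to decide when one atom suffices in (14).

**THEOREM 4.2.** *(i) Let $s_0$ maximize $s^2H(s)$. Then*

$$\frac1{4s_0^2H(s_0)}\le B(H)\le B_=(H)\le\frac1{s_0^2H(s_0)}.$$

*The first two inequalities are equalities if $H$ is convex, that is, if $\Delta_1$ has increasing failure rate on $[0,\varepsilon]$.*

*(ii) Let $H(s)=(1-s)_+^b$ with $b>0$. Then $B(H)=B_=(H)$ if and only if $b\ge2\sqrt2-2$. In that case the common value is $(b+2)^{b+2}/(16b^b)$.*

*(iii) If $b=1/2$ in (ii), then*

$$B_=(H)=\frac{4\sqrt6}9,\qquad \frac{15}{16}\le B(H)\le\frac{15}{16}+\frac2{63\pi}.$$

PROOF. (i) We have $H(v/w)\le s_0^2H(s_0)w^2/v^2$. Inserting this in (14) at $v=1/\sqrt2$ gives the first inequality. The last holds because mass $1/H(s_0)$ at $1/s_0$ is feasible.

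Mass $1/(2H(s_0))$ at $1/(\sqrt2s_0)$ has cost equal to the lower bound. It is feasible exactly when

$$H(s_0u)/H(s_0)\ge2-u^2\qquad(0\le u\le\sqrt2). \tag{17}$$

If $H$ is convex, a supporting line of the left side at $u=1$ lies below $u^{-2}$ and touches it there. That line must be $3-2u$, which is at least $2-u^2$.

(ii) Here $s_0=2/(b+2)$, and the left side of (17) is $(1+2(1-u)/b)_+^b$, which is nondecreasing in $b$. At $b=2\sqrt2-2$, the ratio of the right side to the left is a constant multiple of $(\sqrt2+u)(\sqrt2-u)^{1-b}$. This is log-concave and stationary at $u=1$, where the ratio equals one. So (17) holds for all $b\ge2\sqrt2-2$, and (i) gives the stated value.

Now let $b<2\sqrt2-2$. The function $(1-v^2)/H(v)=(1+v)(1-v)^{1-b}$ has its unique maximum $k_1$ at $v_1=b/(2-b)$. The condition on $b$ says that $v_1<s_0$. Mass $k_1$ at $1$ is feasible. Conversely, if mass $k$ at $w$ is feasible, then $w\ge1$. Since $s^2H(s)$ increases on $[0,s_0]$,

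$$1-v_1^2\le kH(v_1/w)\le kw^2H(v_1).$$

Hence $B_=(H)=k_1$.

Put $w_1=v_1/s_0$. Then $H(v_1/w_1)/w_1^2>H(v_1)$, so there is a $k_2$ with $k_2w_1^2<1$ and $k_2H(v/w_1)>H(v)$ on a neighborhood of $v_1$. Place mass $k_1-\eta$ at $1$ and mass $\eta k_2$ at $w_1$. Condition (14) holds on that neighborhood. For small $\eta>0$, the first atom alone satisfies it elsewhere. The cost is less than $k_1$.

(iii) For $b=1/2$ we have $k_1=4\sqrt6/9$. Also,

$$\frac{15}4\int_0^1vH(v/w)\,dv\le w^2,$$

with equality for $w\le1$. Integrating (14) against $\frac{15}4v\,dv$ gives $B(H)\ge15/16$.

Consider the signed measure

$$\nu_0(dw)=\frac4\pi(2w-1)\sqrt{\frac w{1-w}}\,dw,\qquad 0<w<1.$$

Writing $2w-1=1-2(1-w)$ and evaluating two beta integrals, we find

$$H_{\nu_0}(v)=\frac4\pi\Big[\frac\pi2(1-v)-\frac\pi4(1-v)^2\Big]=1-v^2.$$

So $\nu_0$ has cost exactly $15/16$, and its positive part is feasible. Discarding the negative part adds at most

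$$\frac{4\sqrt2}\pi\int_0^{1/2}w^{5/2}(1-2w)\,dw=\frac2{63\pi}$$

to the cost. Rounding $w$ upward to a fine grid preserves feasibility and gives finite support at arbitrarily small extra cost. □

**COROLLARY 4.3.** *Let Assumptions 1 and 2 hold. If $d\ge2$, then*

$$\lim_{\varepsilon\to0}\lim_{\delta\to0}\frac{\varepsilon^{(d+4)/2}\,c(\varepsilon,\delta)}{\log^2(1/\delta)}=\frac{\sigma^2(d+4)^2(1+4/d)^{d/2}}{32\,a^{d/2}},$$

*and the same holds for $c_=$. If $d=1$, then*

$$1.14<\lim_{\varepsilon\to0}\lim_{\delta\to0}\frac{c_=(\varepsilon,\delta)}{c(\varepsilon,\delta)}<1.17.$$

PROOF. For small $t$, the set $\{\alpha\ge\alpha^*-t\}$ lies in a ball on which $\alpha$ decreases strictly along rays from $\theta^*$. So Assumption 4 holds for small $\varepsilon$. By (1),

$$H(s)=(1+o(1))(a\varepsilon)^b(1-s)_+^b$$

as $\varepsilon\to0$, with the $o(1)$ uniform in $s$. Both $B$ and $B_=$ are nonincreasing in $H$ and homogeneous of degree $-1$. Apply Theorems 4.1 and 4.2 with $b=d/2$. □

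## 5. CONCLUSION

For selecting a point under normal noise of constant variance in dimension $d\ge2$, the benchmark rate of Chia and Glynn cannot be improved by reallocating runs or by changing the selection rule. Neither can the constant that tuned simple random search achieves. An asymptotic gain requires leaving the model, for example by adapting to the outputs or by using the geometry of the objective. In dimension one, unequal replication gives a definite saving at high confidence.

We have not determined for which $p$ Theorem 3.2 extends to $d=1$. Nor have we decided whether equal replication is optimal as $\varepsilon\to0$ with $\delta$ fixed. The optimal tuning requires knowledge of $a\sigma$, and the cost of not knowing it is also left open. Finally, our lower bounds concern the point returned, and they do not apply to estimators of the value $\alpha^*$.
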